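# Convergence of the Combined Feasible–Infeasible Point Continuation Method for Monotone Variational Inequality Problems under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Jian's continuation method for VIP$(X,F)$, where $X$ is given by concave inequality constraints. The method solves perturbed problems with parameters $\varepsilon_k\geqslant0$ and $\mu_k>0$ tending to zero. It is known to converge when $F$ is strongly monotone and the active constraint gradients are linearly independent. We assume instead that $F$ is monotone, that the solution set is nonempty and bounded, that a multiplier exists, and that a Hölder error bound holds for data of a matching finite smoothness. We prove that the entire multiplier sequence converges whenever $\varepsilon_k/\mu_k\to\theta\in[0,\infty]$, with Slater's condition required only for $\theta=0$. Its limit is a continuous function of $\theta$ alone. The primal sequence then also converges if the solution is unique, or if the data are analytic, or if $\theta<\infty$ and the data are not constant on any segment of solutions. Neither strict complementarity nor a second-order condition is assumed. Examples show that the error bound and the condition on the ratio cannot be dropped, and that the smoothness required at a unique solution is sharp for even exponents.

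**Key words:** Variational inequality problems, Monotone function, Continuation method, Central path, Hölder error bound

## 1. Introduction

Given $F:R^n\to R^n$ and $X\subseteq R^n$, the variational inequality problem asks for a point $x^*\in X$ with

$$\text{VIP}(X,F)\qquad F(x^*)^T(x-x^*)\geqslant0,\quad\forall x\in X. \tag{1}$$

Convex programs ($F=\nabla f$) and nonlinear complementarity problems ($X=R^n_+$) are its best known special cases. We deal with feasible sets

$$X=\{x\in R^n\mid g_i(x)\geqslant0,\ i\in I\},\qquad I=\{1,\dots,m\}, \tag{2}$$

where each $g_i$ is concave and continuously differentiable. Put $\nabla g=(\nabla g_1,\dots,\nabla g_m)$ and $L(x,y)=F(x)-\nabla g(x)y$. The Karush–Kuhn–Tucker system of (1) is

$$L(x,y)=0,\quad g(x)\geqslant0,\quad y\geqslant0,\quad y^Tg(x)=0. \tag{3}$$

Continuation methods approach (3) through perturbed systems. Chen and Harker [2] regularized both $x$ and $y$ and obtained infeasible iterates. Kanzow and Jiang [3] perturbed only the complementarity condition and obtained feasible ones. Jian [1] joined the two types in the combined feasible–infeasible point (CFIFP for short) method, which rests on

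$$\text{PVIP}(X,F,\varepsilon,\mu)\qquad L(x,y)=0,\quad y>0,\quad g(x)+\varepsilon y=\mu y^{-1}. \tag{4}$$

Here $\varepsilon\geqslant0$, $\mu>0$ and $y^{-1}=(1/y_i,\ i\in I)$. For $\varepsilon=0$, (4) defines the central path. The main result of [1], Theorem 7, assumes that $F\in C^1$ is strongly monotone, that $g\in C^2$, and that the linear independence constraint qualification (LICQ) holds at the solution. It states that the solutions $(x_k,y_k)$ of (4) converge whenever $(\varepsilon_k,\mu_k)\to(0,0)$. Under these assumptions (3) has only one solution, so boundedness already implies convergence.

When (3) has many solutions, convergence is a harder question, and the central path can oscillate even for $C^\infty$ convex programs (Gilbert, Gonzaga and Karas [4]). Most positive results known to us fall into two groups.

The first group assumes strict complementarity and goes back to McLinden [5]. Wright and Orban [6], Grossmann, Klatte and Kummer [7] and, for semidefinite constraints, Okuno [8] obtained convergent multipliers without LICQ. They allow nonconvex programs, but use the Mangasarian–Fromovitz condition and a second-order condition in addition to strict complementarity.

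The second group uses algebraic or analytic structure of the data. It includes Kojima, Mizuno and Noma [9], Monteiro and Zhou [10], McCormick and Witzgall [11], Graña Drummond and Peterzil [12], Halická, de Klerk and Roos [13], and Basu and Mohammad-Nezhad [14]. For primal trajectories of convex programs, Cominetti [15] and Champion [16] replaced analyticity by geometric conditions.

Two further works are close to our subject. Alvarez, Carrasco and Champion [17] derived dual convergence of penalty methods from a condition on the generated objective values. Haeser, Hinder and Ye [18] showed that the speed at which infeasibility is reduced, relative to $\mu$, governs the boundedness and the support of the multipliers.

In this paper, we show that for monotone problems with a bounded solution set and a multiplier, a Hölder error bound and finitely many derivatives can replace both strict complementarity and analyticity. Our main result is Theorem 4. It says that $y_k$ converges whenever $\varepsilon_k/\mu_k$ has a limit $\theta\in[0,\infty]$, provided Slater's condition holds if $\theta=0$. It also gives the convergence of $x_k$ in the three cases listed in the abstract, and it contains Theorem 7 of [1]. The solutions need not be isolated, and the growth may have any finite order. To our knowledge, the result is new even for the classical central path of a convex program or of a monotone complementarity problem.

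The use of real algebraic geometry to exclude oscillation comes from the second group, see [9, 12, 13]. It does not apply directly to data that are merely smooth. We therefore introduce an auxiliary path, held near a chosen solution by a proximal term. The limit behaviour of this path is determined by Taylor polynomials, and monotonicity transfers its convergence to the iterates.

All vectors are columns and $\|\cdot\|$ is the Euclidean norm. We write $a_-=\max\{-a,0\}$ componentwise, and ri denotes the relative interior. A segment always has positive length unless it is given by its end points.

## 2. The CFIFP continuation method and the error bound condition

Let $S$ be the solution set of (1). The following assumption is in force in the whole paper.

**(A)** $F$ is continuous and monotone on $R^n$, i.e., $(F(x)-F(x'))^T(x-x')\geqslant0$ for all $x,x'$. Each $g_i$ is concave and continuously differentiable on $R^n$. The set $S$ is nonempty and bounded.

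Let $K$ be the possibly empty solution set of (3), and let $K_x$ and $K_y$ be its projections on the $x$- and $y$-spaces. Concavity of $g$ gives $K_x\subseteq S$. Let $M$ be the affine hull of $K_x$. *Slater's condition* means that $g(u)>0$ for some $u$. We shall use two groups of classical facts.

THEOREM 1 [19]. *Let $G$ be continuous and monotone on a nonempty closed convex set $Z$.*

(i) *A point $x\in Z$ solves VIP$(Z,G)$ if and only if $G(u)^T(u-x)\geqslant0$ for all $u\in Z$. In particular, the solution set is closed and convex.*

(ii) *If $G$ is strongly monotone, then VIP$(Z,G)$ has exactly one solution.*

THEOREM 2. (i) (Tarski–Seidenberg, see [20].) *A projection of a semialgebraic set is semialgebraic. A semialgebraic subset of $R$ is a finite union of points and intervals.*

(ii) (Łojasiewicz, see [21, Theorem 6.4].) *Let $\varphi,\psi$ be continuous real functions with subanalytic graphs on a compact set, and let $\psi$ vanish wherever $\varphi$ does. Then $|\psi|^p\leqslant c|\varphi|$ for some $c>0$ and some positive integer $p$.*

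Our main hypothesis is the following.

DEFINITION 1. We say that *condition* (H) holds if $K\neq\emptyset$ and, for every bounded set $B\subset R^n\times R^m_+$, there are an integer $p\geqslant1$ and a number $c>0$ with the following two properties.

(H1) For all $(x,y)\in B$ with $L(x,y)=0$,

$$\operatorname{dist}(x,M)^p\leqslant c\,\big(\|g(x)_-\|+|y^Tg(x)|\big). \tag{5}$$

(H2) $F$ and $\nabla g$ are of class $C^q$ near $S$, where $q=p-1$ if $M$ is a single point and $q=p$ otherwise.

REMARK 1. Inequality (5) controls only the distance from $x$ to the affine hull of $K_x$. No error bound for the multiplier is assumed.

LEMMA 1. *For all $x,x'\in R^n$ and $y,y'\in R^m_+$,*

$$0\leqslant(F(x)-F(x'))^T(x-x')\leqslant\big(L(x,y)-L(x',y')\big)^T(x-x')+(y-y')^T\big(g(x)-g(x')\big). \tag{6}$$

*The set $K$ is closed and convex. Moreover, let $\varepsilon\geqslant0$, $\mu>0$, $y>0$, $g(x)+\varepsilon y=\mu y^{-1}$ and $(\hat x,\hat y)\in K$. Then*

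$$L(x,y)^T(\hat x-x)+\varepsilon y^T(y-\hat y)\leqslant m\mu. \tag{7}$$

*Proof.* Concavity gives $y^T\nabla g(x)^T(x-x')\leqslant y^T(g(x)-g(x'))$. Adding the same inequality with the two pairs exchanged, we get (6). Thus $(L,g)$ is monotone on $R^n\times R^m_+$. Since $K$ is the solution set of the corresponding variational inequality, it is closed and convex. Finally, under the last assumptions,

$$(y-\hat y)^T(g(x)-g(\hat x))=m\mu-\varepsilon y^T(y-\hat y)-\mu\hat y^Ty^{-1}-y^Tg(\hat x)\leqslant m\mu-\varepsilon y^T(y-\hat y),$$

and (7) follows from (6). □

LEMMA 2. *If $(x^1,y)$ and $(x^2,y)$ belong to $K$, then $F$ is constant on $[x^1,x^2]$.*

*Proof.* Let $h=y^Tg$. Since $K$ is convex, $h=0$ and $F=\nabla h$ on $[x^1,x^2]$. At the midpoint $\bar x$ we have $\nabla h(\bar x)^T(x^2-x^1)=0$. So the concave function $h(x)-\nabla h(\bar x)^Tx$ is constant on the segment, and it is maximal at $\bar x$. Hence its gradient vanishes on the whole segment. □

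The next lemma shows that, once a multiplier exists, (H) covers the setting of [1] without LICQ, all analytic problems, and smooth convex programs with the usual Hölder error bound.

LEMMA 3. *Let $K\ne\emptyset$. Then* (H) *holds in each of the following cases.*

(a) *For some integer $p\geqslant2$ and some $x^*\in K_x$, the maps $F$ and $\nabla g$ are of class $C^{p-1}$, and on each bounded set there is $\alpha>0$ with*

$$(F(x)-F(x^*))^T(x-x^*)\geqslant\alpha\|x-x^*\|^p. \tag{8}$$

*For $p=2$ this includes every strongly monotone $F\in C^1$ with $g\in C^2$.*

(b) *$F$ and $g$ are real analytic on $R^n$.*

(c) *$F=\nabla f$, the functions $f$ and $g$ are of class $C^{p+1}$ for an integer $p\geqslant1$, and on each bounded set there is $c>0$ with*

$$\operatorname{dist}(x,S)^p\leqslant c\,\big(\max\{f(x)-f^*,0\}+\|g(x)_-\|\big),\qquad f^*=\min_Xf. \tag{9}$$

*Proof.* (a) Take $(x^*,y^*)\in K$. If $L(x,y)=0$ and $y\geqslant0$, then (6) and (8) give

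$$\alpha\|x-x^*\|^p\leqslant y^Tg(x)+\|y^*\|\,\|g(x)_-\|.$$

The right side vanishes on $K$. So $M=\{x^*\}$ and (5) holds.

(b) Take a closed ball containing $B$. Its points with $y\geqslant0$ and $L(x,y)=0$ form a compact semianalytic set. On this set apply Theorem 2(ii) to $\varphi=\|g(x)_-\|+|y^Tg(x)|$ and $\psi=\operatorname{dist}(x,M)$, noting that the zeros of $\varphi$ lie in $K$.

(c) Take $(x^*,y^*)\in K$. The convex function $f-(y^*)^Tg$ has minimum value $f^*$, and its value at any $x\in S$ is at most $f^*$. Hence $(x,y^*)\in K$, and $S\subseteq M$. If $L(x,y)=0$ and $y\geqslant0$, then $x$ minimizes $f-y^Tg$, so $f(x)-f^*\leqslant y^Tg(x)$. Now (9) implies (5). □

We close this section with the method of [1]. A pair $(\varepsilon,\mu)$ is called *admissible* if $\mu>0$ and either $\varepsilon>0$, or $\varepsilon=0$ and Slater's condition holds.

**Initiation Step.** Select admissible pairs $(\varepsilon_k,\mu_k)\to(0,0)$.

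**Main Step.** For $k=0,1,2,\dots$, compute a solution $(x_k,y_k)$ of PVIP$(X,F,\varepsilon_k,\mu_k)$.

As in the convergence analysis of [1], the subproblems are taken to be solved exactly. If a subproblem has several solutions, any one may be chosen. We write

$$\theta_k=\varepsilon_k/\mu_k .$$

## 3. Existence of a solution to PVIP$(X,F,\varepsilon,\mu)$ and uniqueness of its multiplier

In this section, we show that the method is well defined under (A) alone. The arguments are of a standard kind in the theory of monotone problems. We begin with two estimates.

LEMMA 4. *Let $\tau>0$. Consider all $x\in R^n$, $y>0$, $\varepsilon\in[0,\tau]$, $\mu\in(0,\tau]$ and $\delta\in[0,1]$ such that $L(x,y)+\delta x=0$ and $g(x)+\varepsilon y=\mu y^{-1}$. They satisfy*

$$F(u)^T(x-u)+\varepsilon\|y\|^2+y^Tg(u)\leqslant m\mu+\tfrac14\delta\|u\|^2,\quad\forall u\in X, \tag{10}$$

*and the points $x$ form a bounded set.*

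*Proof.* By monotonicity and concavity,

$$F(u)^T(x-u)\leqslant F(x)^T(x-u)\leqslant y^T(g(x)-g(u))-\delta x^T(x-u).$$

Since $y^Tg(x)=m\mu-\varepsilon\|y\|^2$, this gives (10).

Suppose that a sequence of such points has $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to d$. Dividing (10) by $\|x_j\|$, we get $F(u)^Td\leqslant0$ for all $u\in X$. Taking $u=x^*\in S$ in (10), we get $\|\varepsilon_jy_j\|^2=O(\|x_j\|)$. Fix $t>0$ and put $\lambda_j=t/\|x_j\|$. For large $j$,

$$g((1-\lambda_j)x^*+\lambda_jx_j)\geqslant\lambda_jg(x_j)\geqslant-\lambda_j\varepsilon_jy_j\to0 .$$

So $x^*+td\in X$. Moreover $F(u)^T(u-x^*-td)\geqslant0$ for all $u\in X$. By Theorem 1(i), $x^*+td\in S$ for all $t>0$, which contradicts (A). □

For positive vectors $y,y'$ define

$$D(y,y')=\sum_{i\in I}\frac{(y_i-y_i')^2}{y_iy_i'} .$$

LEMMA 5. *Let $\varepsilon,\sigma\geqslant0$, $\mu>0$, $\bar x\in R^n$ and $y,y'>0$. Suppose that $L(x,y)+\sigma(x-\bar x)=0$ and $g(x)+\varepsilon y=\mu y^{-1}$. For $x'\in R^n$ put*

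$$a=L(x',y')+\sigma(x'-\bar x),\qquad b=g(x')+\varepsilon y'-\mu(y')^{-1}.$$

*Then*

$$\sigma\|x'-x\|^2+\mu D(y,y')\leqslant a^T(x'-x)+b^T(y'-y). \tag{11}$$

*Proof.* The two terms on the right side of (6) equal $a^T(x'-x)-\sigma\|x'-x\|^2$ and $b^T(y'-y)-\varepsilon\|y'-y\|^2-\mu D(y,y')$. Their sum is nonnegative. □

THEOREM 3. *Let $\varepsilon\geqslant0$ and $\mu>0$. Then PVIP$(X,F,\varepsilon,\mu)$ has a solution if and only if $(\varepsilon,\mu)$ is admissible. All its solutions have the same multiplier $y(\varepsilon,\mu)$, which is continuous on the set of admissible pairs. If $F$ is strongly monotone, the solution is unique.*

*Proof.* Let $\varepsilon>0$, and let $Y_i(x)$ be the positive root $s$ of $\varepsilon s^2+g_i(x)s=\mu$. This root is a continuous decreasing function of $g_i(x)$. Hence $G(x)=L(x,Y(x))$ is continuous, and it is monotone by (6). For $\delta\in(0,1]$, Theorem 1(ii) gives $x_\delta$ with $G(x_\delta)+\delta x_\delta=0$. These points are bounded by Lemma 4. Any accumulation point $x$ as $\delta\to0$ yields a solution $(x,Y(x))$ of (4).

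Now suppose that $g(u)>0$. Fix $\mu$ and let $\varepsilon\to0$. The solutions just found remain bounded, by Lemma 4 and (10). An accumulation point satisfies $L(x,y)=0$, $y\geqslant0$ and $y_ig_i(x)=\mu$, so it solves (4) with $\varepsilon=0$. Conversely, a solution with $\varepsilon=0$ has $g(x)>0$.

Lemma 5 with $\sigma=0$ and $a=0$, $b=0$ shows that the multiplier is unique. If $F$ is strongly monotone, (6) then shows that $x$ is unique. Near an admissible pair the solutions are bounded, again by Lemma 4 and (10), and their limits are solutions. Uniqueness of the multiplier therefore implies its continuity. □

## 4. The convergence of the entire sequence

In this section, $\{(x_k,y_k)\}$ is any sequence generated by the method. We first record what holds without (H). Part (ii) below parallels results of [18], and part (iii) is the familiar selection property of Tikhonov regularization.

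LEMMA 6. (i) *We have $\operatorname{dist}(x_k,S)\to0$ and $\varepsilon_ky_k\to0$. Every accumulation point of $\{(x_k,y_k)\}$ lies in $K$.*

(ii) *If Slater's condition holds, then $\{y_k\}$ is bounded. If it fails, then $\{y_k\}$ is bounded if and only if $K\neq\emptyset$ and $\inf_k\theta_k>0$.*

(iii) *If $K\ne\emptyset$ and $\theta_k\to\infty$, then $y_k$ converges to the element of least norm in $K_y$.*

*Proof.* (i) By Lemma 4 and (10), $x_k$ and $\varepsilon_k\|y_k\|^2$ are bounded. Hence $\varepsilon_ky_k\to0$. Since $g(x_k)>-\varepsilon_ky_k$, each accumulation point $x$ of $\{x_k\}$ lies in $X$. By (10), $F(u)^T(x-u)\leqslant0$ for all $u\in X$, so $x\in S$. The last assertion follows by taking limits in $L(x_k,y_k)=0$ and $y_k^Tg(x_k)=m\mu_k-\varepsilon_k\|y_k\|^2$.

(ii) Under Slater's condition, use (10) with $g(u)>0$. If the condition fails, then for each $k$ some $g_i(x_k)$ is nonpositive, and (4) gives $\theta_k\|y_k\|^2\geqslant1$. Together with (i), this proves necessity. For sufficiency, (7) gives $\theta_ky_k^T(y_k-\hat y)\leqslant m$ for all $\hat y\in K_y$.

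(iii) By the last inequality, $\{y_k\}$ is bounded, and each accumulation point $y\in K_y$ satisfies $y^T(\hat y-y)\geqslant0$ for all $\hat y\in K_y$. This characterizes the element of least norm in the convex set $K_y$. □

We now construct the auxiliary path. Suppose that $K\neq\emptyset$, and fix $\theta\in[0,\infty)$. Let $P$ be the orthogonal projector onto the linear subspace parallel to $M$, and put

$$\kappa(y)=m+\tfrac14\theta\|y\|^2 .$$

LEMMA 7. *Assume Slater's condition if $\theta=0$, and let* (H2) *hold for an integer $p\geqslant1$. Fix $(\bar x,\bar y)\in K$ with $\bar x\in\operatorname{ri}K_x$, and fix $\ell\geqslant1$. For $\mu\in(0,1]$ put $r=\ell\mu^{1/p}$ and $\sigma=\mu/r^2$. Then the system*

$$L(v,z)+\sigma(v-\bar x)=0,\quad z>0,\quad g(v)+\theta\mu z=\mu z^{-1} \tag{12}$$

*has a unique solution $(v(\mu),z(\mu))$. With $\xi(\mu)=(\bar x-v(\mu))/r^2$ and $C=\kappa(\bar y)^{1/2}$, the following statements hold.*

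(i) *$\|v(\mu)-\bar x\|\leqslant Cr$ and $\|\xi(\mu)\|\leqslant C/r$.*

(ii) *The limits $z^*=\lim_{\mu\to0}z(\mu)$ and $\xi^*=\lim_{\mu\to0}P\xi(\mu)$ exist.*

(iii) *$(\xi^*)^T(\hat x-\bar x)\leqslant\kappa(\hat y)$ for all $(\hat x,\hat y)\in K$.*

*Proof.* The map $F(x)+\sigma(x-\bar x)$ is strongly monotone, so it satisfies (A) by Theorem 1(ii). Theorem 3 applied to this map gives existence and uniqueness.

*Step 1: bounds.* We have $L(v,z)=\mu\xi$. Dividing (7) by $\mu$ and completing the square, we obtain

$$\frac{\|v-\bar x\|^2}{r^2}+\xi^T(\hat x-\bar x)+\theta\|z-\tfrac12\hat y\|^2\leqslant\kappa(\hat y),\quad\forall(\hat x,\hat y)\in K. \tag{13}$$

The choice $(\hat x,\hat y)=(\bar x,\bar y)$ proves (i), and it shows that $z$ is bounded if $\theta>0$. If $\theta=0$, take $u$ with $g(u)>0$. By concavity,

$$z^Tg(u)\leqslant m\mu+(F(v)-\mu\xi)^T(u-v).$$

The right side is bounded, because $\|v-\bar x\|\leqslant C\ell$ and $\mu\|\xi\|\leqslant C$. So in both cases there is $\Gamma$ with $\|z(\mu)\|\leqslant\Gamma$ for all $\mu\in(0,1]$.

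Let $\{e_j\}$ be an orthonormal basis of the range of $P$. Since $\bar x\in\operatorname{ri}K_x$, the points $\bar x\pm te_j$ lie in $K_x$ for some $t>0$. Using them as $\hat x$ in (13), we see that $P\xi$ is bounded. Since $\xi^T(\hat x-\bar x)=(P\xi)^T(\hat x-\bar x)$, statement (iii) will follow from (ii) and (13).

*Step 2: a semialgebraic set.* Let $\zeta^*$ be an accumulation point, as $\mu\to0$, of the bounded function $\zeta(\mu)=(z(\mu),P\xi(\mu))$. Fix $\eta>0$. Let $\widehat F$ and $\widehat g$ be the Taylor polynomials of $F$ and $g$ at $\bar x$, of orders $q$ and $q+1$ respectively. Put $\widehat L(x,y)=\widehat F(x)-\nabla\widehat g(x)y$. By (H2) there is $\mu_0\in(0,1]$ such that for $0<\mu<\mu_0$ we have $r\leqslant1$ and

$$\|L(v',z')-\widehat L(v',z')\|\leqslant\eta r^q,\qquad\|g(v')-\widehat g(v')\|\leqslant\eta r^{q+1} \tag{14}$$

whenever $\|v'-\bar x\|\leqslant Cr$ and $\|z'\|\leqslant\Gamma$.

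Let $W$ be the set of all $\mu\in(0,\mu_0)$ for which some $(v',z')$ satisfies

$$\begin{gathered}\|v'-\bar x\|\leqslant Cr,\qquad z'>0,\qquad\|z'\|\leqslant\Gamma,\\ \|\widehat L(v',z')+\sigma(v'-\bar x)\|\leqslant\eta r^q,\qquad\|\widehat g(v')+\theta\mu z'-\mu(z')^{-1}\|\leqslant\eta r^{q+1},\\ \|\zeta'-\zeta^*\|\leqslant\eta,\quad\text{where }\zeta'=\big(z',\,P(\bar x-v')/r^2\big).\end{gathered} \tag{15}$$

Regard $r$ as a further variable, subject to $r>0$ and $r^p=\ell^p\mu$. After squaring and clearing denominators, all these conditions are polynomial in $(\mu,r,v',z')$. By Theorem 2(i), $W$ is a finite union of points and intervals.

By (12), (14) and Step 1, the pair $(v(\mu),z(\mu))$ satisfies the first two lines of (15) for every $\mu<\mu_0$. It satisfies the third line along a sequence $\mu\to0$. Thus $W$ has points arbitrarily close to $0$, and so it contains an interval $(0,\mu_1)$.

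*Step 3: return to the true data.* Let $0<\mu<\mu_1$ and choose $(v',z')$ as in (15). Apply Lemma 5, with $\varepsilon=\theta\mu$, to $(v,z)=(v(\mu),z(\mu))$ and $(v',z')$. By (14) and (15), the residuals satisfy $\|a\|\leqslant2\eta r^q$ and $\|b\|\leqslant2\eta r^{q+1}$. Also $D(z,z')\geqslant\|z'-z\|^2/\Gamma^2$. Put $\Delta=\|v'-v\|/r+\|z'-z\|$. The Cauchy–Schwarz inequality and (11), divided by $\mu$, give

$$\frac{\Delta^2}{1+\Gamma^2}\leqslant\frac{\|v'-v\|^2}{r^2}+\frac{\|z'-z\|^2}{\Gamma^2}\leqslant\frac{2\eta r^{q+1}}{\mu}\,\Delta .$$

Hence $\Delta\leqslant C'\eta\,r^{q+1-p}$, where $C'=2(1+\Gamma^2)\ell^p$ does not depend on $\eta$ or $\mu$.

If $M$ is a point, then $P=0$ and $q=p-1$, so $\|\zeta(\mu)-\zeta'\|\leqslant\Delta\leqslant C'\eta$. Otherwise $q=p$, and $\|\zeta(\mu)-\zeta'\|\leqslant\Delta/r\leqslant C'\eta$. In both cases $\|\zeta(\mu)-\zeta^*\|\leqslant(C'+1)\eta$ for all $\mu<\mu_1$. Since $\eta$ is arbitrary, (ii) is proved. □

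REMARK 2. The Taylor polynomials need not be monotone or concave. They serve only to define $W$, and Lemma 5 is applied to $F$ and $g$ themselves.

The next lemma compares two accumulation points with an auxiliary path held near their midpoint.

LEMMA 8. *Let* (H) *hold and let $\theta_k\to\theta<\infty$. Assume Slater's condition if $\theta=0$. If $(x^1,y^1)$ and $(x^2,y^2)$ are accumulation points of $\{(x_k,y_k)\}$, then $y^1=y^2$ and $g$ is constant on $[x^1,x^2]$.*

*Proof.* By Lemma 6, the sequence lies in a bounded set $B$, and both accumulation points lie in $K$. Let $p$ be the exponent given by (H) for $B$. From (4) we have $\|g(x_k)_-\|\leqslant\theta_k\mu_k\|y_k\|$ and $y_k^Tg(x_k)=\mu_k(m-\theta_k\|y_k\|^2)$. So (5) yields a constant $c_1$ with

$$\operatorname{dist}(x_k,M)\leqslant c_1\mu_k^{1/p}. \tag{16}$$

Fix $(x^0,y^0)\in K$ with $x^0\in\operatorname{ri}K_x$. For $\lambda\in(0,1)$ put

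$$(\bar x,\bar y)=\tfrac{1-\lambda}{2}(x^1,y^1)+\tfrac{1-\lambda}{2}(x^2,y^2)+\lambda(x^0,y^0).$$

By convexity, $(\bar x,\bar y)\in K$ and $\bar x\in\operatorname{ri}K_x$. Fix $\ell\geqslant1$. For large $k$, let $v_k,z_k,\xi_k$ be the vectors of Lemma 7 at $\mu=\mu_k$.

Apply Lemma 5, with $\varepsilon=\theta\mu_k$, to $(v_k,z_k)$ and $(x',y')=(x_k,y_k)$. Here $a=\sigma(x_k-\bar x)$ and $b=(\theta-\theta_k)\mu_ky_k$. Dividing (11) by $\mu_k$, we obtain

$$D(z_k,y_k)\leqslant\xi_k^T(v_k-x_k)+(\theta-\theta_k)\,y_k^T(y_k-z_k).$$

The last term tends to zero. Moreover $\xi_k^T(v_k-\bar x)\leqslant0$, and the component of $\bar x-x_k$ orthogonal to $M$ has length $\operatorname{dist}(x_k,M)$. So (16) and Lemma 7(i) give

$$D(z_k,y_k)\leqslant(P\xi_k)^T(\bar x-x_k)+\frac{Cc_1}{\ell}+o(1). \tag{17}$$

To pass to the limit, we use the continuous metric $\rho$ on $R^m_+$ defined by

$$\rho(s,s')^2=\sum_{i\in I}\Big(\frac1{1+s_i}-\frac1{1+s_i'}\Big)^2 .$$

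It satisfies $\rho^2\leqslant D$ on positive vectors. Since $D(z,y)=D(\mu z^{-1},\mu y^{-1})$, we also have

$$D(z_k,y_k)=D\big(g(v_k)+\theta\mu_kz_k,\ g(x_k)+\varepsilon_ky_k\big).$$

Let $k\to\infty$ in (17) along a subsequence on which $(x_k,y_k)\to(x^j,y^j)$. Using both expressions for $D(z_k,y_k)$, we get

$$\rho(z^*,y^j)^2+\rho(g(\bar x),g(x^j))^2\leqslant2(\xi^*)^T(\bar x-x^j)+\frac{2Cc_1}{\ell},\qquad j=1,2 .$$

By Lemma 7(ii), the vectors $z^*$ and $\xi^*$ are the same for both subsequences. Add the two inequalities, and use Lemma 7(iii) with the identity $2\bar x-x^1-x^2=\frac{2\lambda}{1-\lambda}(x^0-\bar x)$. With the triangle inequality for $\rho$, this yields

$$\tfrac12\rho(y^1,y^2)^2+\sum_{j=1}^2\rho(g(\bar x),g(x^j))^2\leqslant\frac{4\lambda}{1-\lambda}\kappa(y^0)+\frac{4Cc_1}{\ell}. \tag{18}$$

Neither $\bar x$ nor $C$ depends on $\ell$. Let first $\ell\to\infty$ and then $\lambda\to0$. We obtain $y^1=y^2$ and $g(x^1)=g(x^2)=g(\frac12(x^1+x^2))$. By concavity, $g$ is constant on $[x^1,x^2]$. □

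For analytic data we need one more lemma, which also covers $\theta=\infty$. It adapts to monotone maps the analytic center argument used for convex programs, cf. [10, 11].

LEMMA 9. *Let $F$ and $g$ be real analytic on $R^n$. If $x^1,x^2$ are accumulation points of $\{x_k\}$ and $F$ is constant on $[x^1,x^2]$, then $x^1=x^2$.*

*Proof.* Put $d=x^2-x^1$ and $\bar x=\frac12(x^1+x^2)$. Since $x^1,x^2\in S$ and $F(x^1)=F(x^2)$, we have $F(x^1)^Td=0$. By analyticity, $F$ is constant on the line $\{x^1+td\}$. So $(F(x)-F(x^1))^T(x-x^1-td)\geqslant0$ for all $x$ and all real $t$. Hence $F(x)^Td=0$ for all $x$.

Let $N=\{i\mid g_i(\bar x)>0\}$. For $i\notin N$, the concave function $g_i$ is nonnegative on $[x^1,x^2]$ and zero at the midpoint. It therefore vanishes on the segment, and so on the line. Then $0\leqslant g_i(x)+\nabla g_i(x)^T(x^1+td-x)$ for all $t$, which gives $\nabla g_i(x)^Td=0$ for all $x$.

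Thus (4) implies $\sum_{i\in N}y_{ki}\nabla g_i(x_k)^Td=0$. By concavity,

$$\sum_{i\in N}\frac{g_i(x_k\pm d/2)}{g_i(x_k)+\varepsilon_ky_{ki}}=\frac1{\mu_k}\sum_{i\in N}y_{ki}\,g_i(x_k\pm d/2)\leqslant\frac1{\mu_k}\sum_{i\in N}y_{ki}\,g_i(x_k)\leqslant|N| .$$

Take a subsequence with $x_k\to x^j$, and the sign for which $x^j\pm d/2=\bar x$. All terms on the left are eventually positive. Hence $g_i(x^j)>0$ for $i\in N$, and $\sum_{i\in N}g_i(\bar x)/g_i(x^j)\leqslant|N|$. Adding over $j=1,2$, we get

$$\sum_{i\in N}g_i(\bar x)\Big(\frac1{g_i(x^1)}+\frac1{g_i(x^2)}\Big)\leqslant2|N| .$$

Since $g_i(\bar x)\geqslant\frac12(g_i(x^1)+g_i(x^2))$, each term is at least $2$, with equality only if $g_i(x^1)=g_i(x^2)=g_i(\bar x)$. So $g$ is constant on the segment, and hence on the line. The line thus lies in $X$, and

$$F(x^1+td)^T(u-x^1-td)=F(x^1)^T(u-x^1)\geqslant0,\quad\forall u\in X .$$

So the line lies in the bounded set $S$, and $d=0$. □

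We can now prove the main theorem. Let $\Theta=[0,\infty]$ if Slater's condition holds, and $\Theta=(0,\infty]$ otherwise.

THEOREM 4. *Suppose that* (A) *and* (H) *hold. Then there is a continuous map $y^*:\Theta\to K_y$, depending only on $F$ and $g$, such that every sequence $\{(x_k,y_k)\}$ generated by the method has the following properties.*

(i) *If $\varepsilon_k/\mu_k\to\theta\in\Theta$, then the entire sequence $\{y_k\}$ converges to $y^*(\theta)$. The vector $y^*(\infty)$ is the element of least norm in $K_y$.*

(ii) *If $\varepsilon_k/\mu_k\to\theta\in\Theta$, then the entire sequence $\{(x_k,y_k)\}$ converges to a solution of* (3) *depending only on $\theta$, in each of the following cases:*

- (a) *VIP$(X,F)$ has a unique solution;*
- (b) *$\theta<\infty$, and $S$ contains no segment on which $F$ and $g$ are both constant;*
- (c) *$F$ and $g$ are real analytic on $R^n$.*

(iii) *For arbitrary admissible parameters tending to zero, $\operatorname{dist}(x_k,S)\to0$. The sequence $\{y_k\}$ is bounded if and only if all accumulation points of $\{\varepsilon_k/\mu_k\}$ in $[0,\infty]$ lie in $\Theta$. In that case the accumulation points of $\{y_k\}$ are exactly their images under $y^*$.*

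*Proof.* (i) The sequence is bounded by Lemma 6. So $\{y_k\}$ converges, by Lemma 8 if $\theta<\infty$ and by Lemma 6(iii) if $\theta=\infty$. Two sequences with the same $\theta$ can be interlaced to form a third one. Hence the limit depends only on $\theta$. Every $\theta\in\Theta$ arises from some admissible parameter sequence, so this defines $y^*$ on $\Theta$.

To prove continuity, give $[0,\infty]$ the metric $|\arctan s-\arctan s'|$, and let $\theta^j\to\theta$ in $\Theta$. By the definition of $y^*(\theta^j)$, there is an admissible pair $(\varepsilon_j',\mu_j')$ with $\varepsilon_j'+\mu_j'<1/j$, with ratio within $1/j$ of $\theta^j$, and with $\|y(\varepsilon_j',\mu_j')-y^*(\theta^j)\|<1/j$. These ratios tend to $\theta$. Thus $y(\varepsilon_j',\mu_j')\to y^*(\theta)$, and so $y^*(\theta^j)\to y^*(\theta)$.

(ii) Let $x^1,x^2$ be accumulation points of the bounded sequence $\{x_k\}$. By (i) and Lemma 6, $(x^j,y^*(\theta))\in K$ for $j=1,2$. By Lemma 2, $F$ is constant on $[x^1,x^2]\subseteq S$. The equality $x^1=x^2$ is immediate in case (a). It follows from Lemma 8 in case (b), and from Lemma 9 in case (c). Interlacing again shows that the limit depends only on $\theta$.

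(iii) The first two assertions are contained in Lemma 6. The last one follows by applying (i) to subsequences, since $[0,\infty]$ is compact. □

REMARK 3. Under the assumptions of [1], LICQ implies Slater's condition and makes $K$ a single point, while (H) holds by Lemma 3(a). So $y^*$ is constant, and Theorem 4(iii) reduces to Theorem 7 of [1]. If LICQ is replaced by the mere existence of a multiplier, parts (i) and (ii)(a) still apply with the same smoothness $F\in C^1$, $g\in C^2$.

The choice $\varepsilon_k\equiv0$ gives the following result on the central path.

COROLLARY 1. *Suppose that* (A)*,* (H) *and Slater's condition hold. Then the multipliers along the central path converge as $\mu\to0$. If $g$ is constant on no segment of $S$, as is always true for a complementarity problem ($g(x)=x$), then the whole primal–dual central path converges.*

## 5. Examples

In this section, three small problems show the role of the assumptions in Theorem 4. All of them satisfy (A) and Slater's condition.

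EXAMPLE 1 (the ratio matters). Let $n=1$, $F(x)=x+3$ and $g(x)=(x,2x)$. Then $S=\{0\}$, $K_y=\{y\geqslant0\mid y_1+2y_2=3\}$, and (H) holds. For $\varepsilon=0$, (4) gives $y_1=2y_2$. For $\varepsilon=\mu$, its solution is $x=0$, $y=(1,1)$. The multiplier of least norm is $(3/5,6/5)$. Table 1 shows the outcome for the three parameter rules tested in [1], all of which use $\mu_k=2^{-k-1}$.

*Table 1. Accumulation points for Example 1*

| Rule for $k\geqslant2$ | Accumulation points of $\theta_k$ | Accumulation points of $y_k$ |
|---|---|---|
| $\varepsilon_k=0$ | $0$ | $(3/2,\,3/4)$ |
| $\varepsilon_k=0$ for even $k$, $\varepsilon_k=2^{-(k+3)/2}$ for odd $k$ | $0$ and $\infty$ | $(3/2,\,3/4)$ and $(3/5,\,6/5)$ |
| $\varepsilon_k=\mu_k$ | $1$ | $(1,\,1)$ |

So without LICQ, convergence for arbitrary parameters fails even for affine strongly monotone problems.

EXAMPLE 2 (both parts of (H) are needed). Let $x=(u,t)\in R^2$ and

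$$F(x)=(f(u),\,1+t),\qquad g(x)=(t,\ t-h(u),\ u).$$

Here $h\in C^\infty$ is convex with $h(0)=h'(0)=0$, and $f$ is continuous and nondecreasing with $uf(u)>0$ for $u\ne0$. Then $S=\{0\}$ and $K_y=\{y\geqslant0\mid y_1+y_2=1,\ y_3=0\}$.

Fix $\theta\in[0,\infty)$ and let $\varepsilon=\theta\mu$. System (4) gives $y_3=f(u)+y_2h'(u)$, so $u>0$. It also gives $uy_3=\mu(1-\theta y_3^2)$. Subtracting the equations for $g_1$ and $g_2$, we find

$$Q:=\frac{h(u)}{u\,(f(u)+y_2h'(u))}=\frac{y_2-y_1}{1-\theta y_3^2}\Big(\theta+\frac1{y_1y_2}\Big). \tag{19}$$

By Theorem 3, $u=\mu(1/y_3-\theta y_3)$ is continuous in $\mu$. So it passes through all small positive values as $\mu\to0$.

In both cases below, $0\leqslant Q\leqslant1$. If $y$ converged as $\mu\to0$, then (19) would force $y_1y_2$ to have a positive limit, and $Q$ would converge. We show that $y_2$ and $Q$ cannot both converge.

(a) Let $p\geqslant2$ be even, $h(u)=u^p$ and $f(u)=u^{p-1}(2+\sin\ln|u|)$, with $f(0)=0$. For $u\neq0$ we have $f'(u)\geqslant(2-\sqrt2)u^{p-2}$. Condition (8) holds, so (H1) holds with exponent $p$ by the proof of Lemma 3(a). The map $F$ is of class $C^{p-2}$, and its derivative of order $p-2$ is Lipschitz. However,

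$$Q=\frac1{2+\sin\ln u+py_2},$$

which cannot converge if $y_2$ does. So the multipliers do not converge, and the class $C^{p-1}$ in (H2) cannot be weakened to $C^{p-2,1}$. For $p=2$, the map $F$ is even strongly monotone and Lipschitz.

Now replace the factor $2+\sin\ln|u|$ by any positive $C^{p-1}$ function that keeps $f$ nondecreasing. Then Theorem 4 applies and the multipliers converge. Yet LICQ and strict complementarity fail, and for $p\geqslant4$ so does second-order sufficiency.

(b) Let $\chi\geqslant0$ be a nonzero $C^\infty$ function of period $2$ that vanishes on $[0,1]$. Define $h$ by $h''(u)=e^{-1/u^2}\chi(\ln|u|)$ and $h''(0)=0$, and let $f=h'$. This is a $C^\infty$ convex program with a unique solution, and

$$Q=\frac1{1+y_2}\cdot\frac{h(u)}{uh'(u)} .$$

The function $h$ is affine on each interval $[e^{-2j},e^{1-2j}]$. Hence $h(u)/(uh'(u))\geqslant1-1/e$ at the right end points. On the other hand, the lower limit of this quotient as $u\downarrow0$ is zero. Otherwise integration would give $h(u)\geqslant cu^\nu$ for some $c,\nu>0$ and all small $u>0$, whereas all derivatives of $h$ vanish at $0$. So the multipliers do not converge, and (H1) cannot be dropped.

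EXAMPLE 3 (the restrictions in Theorem 4(ii)(b) are needed). Let $\beta\in C^\infty(R)$ be convex, with $\beta=0$ on $(-\infty,0]$ and $\beta'>0$ on $(0,\infty)$. For $x=(u,t)$ put

$$\varphi(u,t)=\int_0^1\beta\big(s(u-2)-t\big)\,ds,\qquad F=\nabla(t+\varphi),\qquad g(x)=(t,\ 1-u,\ 1+u).$$

The function $\varphi$ is convex, nonnegative and zero on $X$. So $S=[-1,1]\times\{0\}$ and $K=S\times\{(1,0,0)\}$. Inequality (9) holds with $p=1$, hence (H) holds. Also $g$ is injective.

Take $\varepsilon_k=2^{-k}$, and let $\gamma_k>0$ be the minimum of $\partial_u\varphi$ over the rectangle $|u|\leqslant2$, $-2\varepsilon_k\leqslant t\leqslant-\varepsilon_k/2$. Put $\mu_k=\varepsilon_k^2$ for even $k$, and $\mu_k=\varepsilon_k^2\min\{1,\gamma_k\}$ for odd $k$. Then $\theta_k\to\infty$ and $y_k\to(1,0,0)$. Since $t_k=\mu_k/y_{k1}-\varepsilon_ky_{k1}$, the point $x_k$ lies in the rectangle for large $k$. Moreover, (4) gives $y_{k3}-y_{k2}=\partial_u\varphi(x_k)$.

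For large even $k$ we have $0\leqslant\partial_u\varphi(x_k)\leqslant\beta'(2\varepsilon_k)=o(\mu_k)$. Therefore

$$\frac1{1+u_k+\varepsilon_ky_{k3}}-\frac1{1-u_k+\varepsilon_ky_{k2}}\to0,$$

and $u_k\to0$ along even $k$. For large odd $k$ we have $y_{k3}\geqslant\gamma_k$, so $1+u_k\leqslant\varepsilon_k^2$, and $u_k\to-1$ along odd $k$. Thus $\{x_k\}$ does not converge, and $\theta=\infty$ cannot be admitted in case (b).

The condition on segments cannot be dropped either. For $n=m=1$, $F=0$ and $g(x)=1-\beta(x^2-1)$, condition (H) holds because $M=R$. But every point of $[-1,1]$ may be chosen as $x_k$.
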